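# Overcomplete ICE-BeeM: Strongly Identifiable Conditional Energy-Based Models with Any Number of Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the distributions of a conditional energy-based model determine its individual features up to permutation, scale and offset. For the ICE-BeeM model with $n$ features and their squares, this was known for surjective, differentiable feature maps with no more features than inputs, given $2n+1$ values of the conditioning variable. We remove the dimension restriction, surjectivity and differentiability. We also replace the rank assumption by a necessary and sufficient condition, which can be met with $n+1$ values. The criterion applies to almost every readout of any network whose last hidden layer has at least $2n^2+n+2$ linearly independent units, and this width is optimal up to one unit. As a consequence, strongly identifiable models are universal approximators. Finally, for independently modulated models with unknown smooth nonlinearities, we show that two input dimensions suffice to identify any number of generic features.

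## 1 Introduction

A learned feature can be interpreted only if the data determine it. If two models fit the same distribution with features that are mixtures of one another, then a statement about a single feature says little about the data. Identifiability theory gives conditions that exclude this.

Nonlinear independent component analysis (ICA) is not identifiable in general (Hyvärinen and Pajunen, 1999), but it becomes so when an observed variable modulates the components (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019; Khemakhem et al., 2020a). Khemakhem et al. (2020b) carried this principle over to conditional energy-based models, under the name ICE-BeeM. They proved *weak* identifiability, up to a linear map, for any number $n$ of features. They proved *strong* identifiability, up to permutation and scaling, when $n$ is at most the input dimension $d$. Their universal approximation theorem, however, lets $n$ grow without bound. So the models known to be universal were not the models known to have identifiable individual features.

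The restriction $n\le d$ is built into the existing proofs, which move each feature while holding the others fixed. In the *overcomplete* case $n>d$, a smooth feature map covers only a null subset of $\mathbb R^n$, and such moves are unavailable.

Our first contribution is an exact criterion for strong identifiability of the ICE-BeeM model with squared features. It holds for all $n\ge2$ and all $d$, and it places no condition on the competing model. We show that the criterion applies to sufficiently wide networks of any architecture, find the required width up to one unit, and deduce universal approximation by strongly identifiable models.

Our second contribution replaces the square by unknown smooth functions and allows an unknown base density, as in Independently Modulated Component Analysis (IMCA). We identify any number of generic features as soon as $d\ge2$. This is impossible for $d=1$, and it is impossible if smoothness is weakened to continuity.

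## 2 Strongly identifiable overcomplete energy-based models

The results of this section are proved in Appendix B.

### 2.1 Model definition

Let $(\mathcal X,\mu)$ be a $\sigma$-finite measure space, for instance an open subset of $\mathbb R^d$ with Lebesgue measure or a finite vocabulary. Let $\mathcal Y$ be any set of conditioning values, and let $n\ge2$. A *model* consists of a measurable feature map $f:\mathcal X\to\mathbb R^n$ and coefficient functions $a_i,b_i:\mathcal Y\to\mathbb R$. It defines the conditional densities

$$
p(x|y)=\frac{e^{-\mathcal E(x|y)}}{Z(y)},\qquad
\mathcal E(x|y)=\sum_{i=1}^n \big(a_i(y)f_i(x)+b_i(y)f_i(x)^2\big). \tag{1}
$$

We consider only parameters with $0<Z(y)<\infty$ for all $y$. This is the augmented energy of Khemakhem et al. (2020b), whose conditioning features are $(a_1,b_1,\dots,a_n,b_n)$.

### 2.2 Identifiability

**Definition 1 (Strong identifiability).** A model $(f,a,b)$ is *strongly identifiable* if every model $(\tilde f,\tilde a,\tilde b)$ with $n$ features and the same conditional distributions satisfies

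$$
\tilde f_{\sigma(i)}=\alpha_i f_i+\beta_i\quad\text{almost everywhere},\qquad i=1,\dots,n, \tag{2}
$$

for a permutation $\sigma$ and scalars $\alpha_i\ne0$, $\beta_i$.

The competing features are arbitrary measurable functions. Competitors with fewer features are included by padding with zeros. If $1,f_1,f_1^2,\dots,f_n,f_n^2$ are linearly independent, then (2) also determines the competing coefficients.

**Definition 2 (Algebraically free features).** The map $f$ is *algebraically free* if, for every nonzero polynomial $P$ on $\mathbb R^n$, we have $P(f(x))\ne0$ almost everywhere.

This property does not restrict the dimensions. On $\mathcal X=(0,1)$, take $f_i(x)=e^{\omega_ix}$ with $\omega_1,\dots,\omega_n$ linearly independent over $\mathbb Q$. Then $P(f)$ is a nontrivial combination of distinct exponentials, so its zeros are isolated.

**Theorem 1.** *Assume that $f$ is algebraically free. Then the model (1) is strongly identifiable if and only if both of the following conditions hold.*

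- **(A)** *For every nonempty $S\subset\{1,\dots,n\}$, the functions $\{a_i,b_i:i\in S\}$ span a space of dimension at least $|S|+1$.*
- **(B)** *For all $i\ne j$, the functions $b_i$ and $b_j$ are linearly independent.*

Condition (A) requires $|\mathcal Y|\ge n+1$. When $|\mathcal Y|=n+1$, almost every choice of coefficients satisfies both conditions. An explicit example is

$$
\mathcal E(x|0)=\sum_i f_i(x),\qquad \mathcal E(x|i)=f_i(x)^2\quad(1\le i\le n).
$$

With the exponentials above, these $n+1$ densities on an interval determine all $n$ features.

Theorem 1 contains the augmented case of Theorem 2 of Khemakhem et al. (2020b). That result assumes that $n\le d$, that $f$ is surjective and differentiable with Jacobian of rank $n$, and that the differences of the coefficient vectors at some $2n+1$ points form an invertible matrix. The Jacobian assumption makes $f$ algebraically free (Lemma 1). The matrix assumption makes all $2n$ coefficient functions linearly independent, which implies (A) and (B).

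The proof is geometric. The energies lie on a hypersurface that is a sum of $n$ parabolas. We first show that the small part of this hypersurface reached by the features forces any competitor to share an open piece of it. The Legendre transform of that piece is a rational function, and each feature can be read from one of its poles.

### 2.3 Identifiable neural network architectures

Overcomplete ReLU networks are not algebraically free, and neither are features on a finite set. The next theorem covers both. It uses only that the last layer is linear.

**Theorem 2.** *Let $h:\mathcal X\to\mathbb R^N$ be measurable, with $h_1=1$ and with coordinates that are linearly independent modulo null sets. Fix the coefficients $a,b$, and let $f=Wh$ with $W\in\mathbb R^{n\times N}$.*

1. *If $N\ge2n^2+n+2$, then for $W$ outside a Lebesgue null set, the model is strongly identifiable if and only if (A) and (B) hold.*
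2. *If the $2n$ coefficient functions are linearly independent and $N\ge4n+1$, then the model is strongly identifiable for $W$ outside a null set.*
3. *Neither bound can be lowered by two. Let $|\mathcal X|=N$, with counting measure, and let $(N,|\mathcal Y|)$ be $(2n^2+n,\,n+1)$ or $(4n-1,\,2n)$. Then almost every $(W,a,b)$ gives a model that is not strongly identifiable.*

In part 3, almost every $(a,b)$ satisfies (A) and (B) in the first case, and is linearly independent in the second.

The map $h$ may be the last hidden layer of any network, with $h_1$ supplying the bias. For example, LeakyReLU units whose kinks lie on distinct hyperplanes meeting an open set $\mathcal X$ are linearly independent together with $1$. Indeed, each has a kink at a point where the others are smooth. The competing model need not share the architecture or the hidden weights.

### 2.4 Universal approximation capability

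**Theorem 3.** *Let $\mathcal X\subset\mathbb R^d$ be the closure of a nonempty bounded open set, and let $\mathcal Y$ be an infinite compact metric space. Let $p^*(x|y)$ be a conditional density that is positive and continuous on $\mathcal X\times\mathcal Y$. For every $\varepsilon>0$ there is a strongly identifiable model (1) with*

$$\sup_{x,y}|p(x|y)-p^*(x|y)|<\varepsilon.$$

*Its feature map can be taken to be a LeakyReLU network with one hidden layer, and its coefficients can be taken continuous.*

Strong identifiability therefore costs no approximation power. The guarantee concerns each approximating model: two different approximations of $p^*$ may have different features.

## 3 Overcomplete independently modulated components

We now let the nonlinearities be learned. The results of this section are proved in Appendix C.

**Model definition.** Let $\mathcal X\subset\mathbb R^d$ be open and connected, and consider

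$$
p(x|y)=\frac{\nu(x)}{Z(y)}\exp\Big(-\sum_{i=1}^nH_i(f_i(x),y)\Big). \tag{3}
$$

Here $\nu>0$ is measurable, while $f:\mathcal X\to\mathbb R^n$ and all $H_i(\cdot,y):\mathbb R\to\mathbb R$ are $C^\infty$. All of them are unknown. We fix $y_0\in\mathcal Y$ and normalize $H_i(\cdot,y_0)=0$ in every model, by absorbing these terms into $\nu$.

When $n=d$ and $f$ is the inverse of a mixing function, (3) includes the smooth IMCA models of Khemakhem et al. (2020b). We allow any $n\ge2$. For each $x$, define functions on $\mathcal Y$ by

$$
v_i(x)=\partial_tH_i(f_i(x),\cdot),\qquad w_i(x)=\partial_t^2H_i(f_i(x),\cdot),
$$

where $t$ denotes the first argument of $H_i$.

**Identifiability.** Put $k=4n(n+1)$ and $\ell=k(k+3)/2$. For $d\ge2$, let $Jf(x)\in\mathbb R^{n\ell}$ collect the Taylor coefficients of $f$ at $x$ of orders $1,\dots,k$ in the first two input coordinates.

**Theorem 4.** *There is a nonzero polynomial $P_n$ on $\mathbb R^{n\ell}$, depending only on $n$, with the following property. Let $d\ge2$, and assume:*

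- *(i) $P_n(Jf(x))\ne0$ on a dense subset of $\mathcal X$, and no two features have a common critical point.*
- *(ii) For every $x$, the functions $v_1(x),\dots,v_n(x)$ are linearly independent.*
- *(iii) For $x$ in a dense set and all $i\ne j$, the functions $v_1(x),\dots,v_n(x),w_i(x),w_j(x)$ are linearly independent.*

*Then for every model $(\tilde\nu,\tilde f,\tilde H)$ of the form (3) with the same conditional distributions, there are a permutation $\sigma$ and functions $c_i$ such that*

$$
\tilde H_{\sigma(i)}(\tilde f_{\sigma(i)}(x),y)=H_i(f_i(x),y)+c_i(y)\qquad\text{for all }i,x,y. \tag{4}
$$

*In particular, if $t\mapsto H_i(t,\cdot)$ is injective, then $f_i$ is a function of $\tilde f_{\sigma(i)}$ alone.*

Assumptions (ii) and (iii) follow from the variability assumption of Hyvärinen et al. (2019), which makes all $2n$ functions $v_i,w_i$ independent. They can also be met with $n+3$ conditioning values. For this, take $H_i(t,\cdot)=te_i+t^2(e_{n+1}+ie_{n+2})$, where $e_l$ is the indicator of $y_l$.

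Assumption (i) replaces invertibility of $f$. It does not involve the nonlinearities, and it holds for ordinary networks.

**Proposition 1.** *Let $d\ge2$, and let $f(x)=W\tanh(Ux+\beta)$ have $N\ge\max(d,\ell)$ hidden units. Then assumption (i) holds for almost every $(W,U,\beta)$.*

Neither $d\ge2$ nor smoothness can be dropped from Theorem 4.

- If $d=1$, a single feature, namely any diffeomorphism $\mathcal X\to\mathbb R$, reproduces every model (3).
- Kolmogorov (1957) constructed continuous functions $\psi_1,\dots,\psi_{2d+1}$ on $[0,1]^d$ such that every continuous function on the cube equals $\sum_j\Phi_j\circ\psi_j$ for some continuous $\Phi_j$. If continuous competitors were allowed, these fixed features would reproduce every model (3) whose features are continuous on the closed cube. Conclusion (4) would then fail for $n>2d+1$.

## 4 Relation to previous work on nonlinear ICA

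The closest work is Khemakhem et al. (2020b), from which we take the models and the notion of strong identifiability. Componentwise results in nonlinear ICA (Hyvärinen et al., 2019; Khemakhem et al., 2020a; Sorrenson et al., 2020) use an injective mixing function, so they have $n\le d$. The framework of Yi et al. (2026) also rests on embeddings of the latent space. Zhou and Klindt (2026) obtain axis-aligned features from non-negativity and an energy criterion, with as many features as latent variables of an invertible generator.

Results that allow any number of features give linear equivalence (Khemakhem et al., 2020b, Theorem 1; Roeder et al., 2021; Marconato et al., 2025; Nielsen et al., 2026). Overcomplete linear ICA (Eriksson and Koivunen, 2004) is a different problem, because its sources are not functions of the observation. Fronzi (2026) identifies scalar Kolmogorov–Arnold networks with $n$ additive inner features and at least $2n+2$ inputs. To our knowledge, ours are the first results that identify individual features of an overcomplete conditional energy-based model against competing features of unrestricted form.

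Several of our tools are classical.

- Uniqueness of the representation of a hypersurface as a sum of curves is the subject of the Lie–Wirtinger theory of translation manifolds (see Little, 1983). We treat sums of parabolas by a direct calculation.
- Condition (A) is a linear form of the "dragon marriage" condition of Postnikov (2009). We use it through the transversal theorem of Rado (1942).
- Condition (B) is analogous to the requirement of non-proportional variances in linear source separation (Matsuoka et al., 1995).
- Testing an $M$-parameter family on finitely many generic points is in the spirit of Heintz and Schnorr (1980) and Sontag (2002).
- Counting Taylor coefficients of functions of one and of two variables is a standard argument for Hilbert's thirteenth problem (see Vitushkin, 2004). There it shows that a superposition does not exist. We use it to show that one is unique.
- After this count, the proof of Theorem 4 uses the mixed-derivative argument of Hyvärinen et al. (2019), which also appears in Lachapelle et al. (2023), and simultaneous diagonalization (Tong et al., 1991).

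## 5 Conclusion

The input dimension does not limit the number of identifiable features of a conditional energy-based model. For the quadratic energy, two explicit conditions on the coefficients decide strong identifiability, both for algebraically free features and for almost every readout of a wide network. With unknown smooth nonlinearities, two input dimensions suffice for generic features.

The results have limits. They concern exact equality of distributions and give no finite-sample rates. Necessity refers to the unrestricted competitors of Definition 1, and smaller classes of competitors may need less. We do not extend the other route to strong identifiability in Khemakhem et al. (2020b), in which non-negative features fill an orthant; no locally Lipschitz map can do this when $n>d$. Finally, Theorem 4 assumes more smoothness than their IMCA theorem, as well as genericity, so its gain lies in the overcomplete case.

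---

# Appendix

Appendix A lists the standard results that we use. Appendix B treats the quadratic model, and Appendix C treats unknown nonlinearities.

## A Standard results

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A family $(T_\lambda)_{\lambda\in\Lambda}$ is semialgebraic if $\Lambda$ and $\{(\lambda,t):t\in T_\lambda\}$ are. We use the following facts (Bochnak et al., 1998; van den Dries, 1998).

- **(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- **(S2)** A semialgebraic subset of $\mathbb R^n$ has empty interior if and only if its dimension is less than $n$. It then lies in the zero set of a nonzero polynomial.
- **(S3)** Semialgebraic maps do not increase dimension, and injective ones preserve it. The union of a semialgebraic family of sets of dimension at most $r$ has dimension at most $\dim\Lambda+r$.
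- **(S4)** If the projection of a semialgebraic set to $\mathbb R^n$ has nonempty interior, then the projection has a $C^1$ section over some nonempty open set.
- **(S5)** If the differential of a polynomial map has rank at most $r$ on a semialgebraic set $K$, then the image of $K$ has dimension at most $r$. This follows from smooth stratification and Sard's theorem.

We also use the theorem of Rado (1942): given finitely many finite sets of vectors, if any $r$ of the sets together span at least $r$ dimensions, for every $r$, then one can choose linearly independent vectors, one from each set.

## B Identifiability of the conditional energy-based model

### B.1 Lemmas

**Lemma 1.** *Let $\mathcal X\subset\mathbb R^d$ be open, and let $f:\mathcal X\to\mathbb R^n$ be differentiable with Jacobian of rank $n$. Then $f$ is algebraically free.*

*Proof.* Otherwise, take a nonzero polynomial $P$ of least degree such that $P\circ f$ vanishes on a set $E$ of positive measure. It is not constant. At each density point of $E$, the differentiable function $P\circ f$ has zero gradient. By the rank assumption, $\nabla P(f(x))=0$ there. A nonzero partial derivative of $P$ now contradicts minimality. ∎

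A *thin family of size $M$* is a semialgebraic family $(T_\lambda)_{\lambda\in\Lambda}$ of subsets of $\mathbb R^n$ with empty interior, where $\dim\Lambda\le M$.

**Lemma 2.** *Fix a semialgebraic set $\Sigma\subset\mathbb R^n$ with empty interior, and a thin family of size $M$. Consider the properties:*

- *(a) $f(x)\notin\Sigma$ almost everywhere;*
- *(b) there is no $\lambda$ such that $f(x)\in T_\lambda$ almost everywhere.*

*Both hold if $f$ is algebraically free. If $h$ is as in Theorem 2 and $N>M$, both hold for $f=Wh$ and almost every $W$.*

*Proof.* The first assertion follows from (S2). Now let $f=Wh$. Since $h(x)\ne0$, for each $x$ the set of $W$ with $Wh(x)\in\Sigma$ is null. Fubini's theorem gives (a).

For (b), let $B\subset\mathbb R^{n\times N}$ be the set of matrices whose columns all lie in one common $T_\lambda$. By (S3),

$$\dim B\le M+N(n-1)<nN,$$

so $B$ is null.

For $\mathbf x=(x_1,\dots,x_N)$, let $C(\mathbf x)$ be the matrix with columns $h(x_1),\dots,h(x_N)$. By linear independence, $h(x)$ lies outside any given proper subspace of $\mathbb R^N$ on a set of positive measure. Choosing the columns one at a time and using Fubini's theorem, we see that $\Omega=\{\mathbf x:\det C(\mathbf x)\ne0\}$ has positive product measure.

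For each $\mathbf x\in\Omega$, we have $WC(\mathbf x)\notin B$ for almost every $W$. Hence, for almost every $W$, we have $WC(\mathbf x)\notin B$ for almost every $\mathbf x\in\Omega$. Such a $W$ satisfies (b), because $f\in T_\lambda$ almost everywhere would give $WC(\mathbf x)\in B$ for almost every $\mathbf x$. ∎

In the next two lemmas, $a_i$ and $b_i$ are vectors in $\mathbb R^{n+1}$, and

$$Q(t)=\sum_{i=1}^n(a_it_i+b_it_i^2),\qquad t\in\mathbb R^n.$$

**Lemma 3.** *Assume (A).*

1. *The semialgebraic set $\Sigma=\{t:Q(s)=Q(t)\text{ for some }s\ne t\}$ has empty interior.*
2. *For each $j$, the polynomial $\delta_j(t)=\det(\partial_1Q(t),\dots,\partial_nQ(t),b_j)$ is nonzero.*

*Proof.* For part 1, suppose $Q(s)=Q(t)$ and $S=\{i:s_i\ne t_i\}$ is nonempty. For $i\in S$, put $u_i=t_i-s_i\ne0$ and $r_i=t_i^2-s_i^2$. Then

$$\sum_{i\in S}(a_iu_i+b_ir_i)=0.$$

By (A), the solutions $(u,r)$ form a space of dimension at most $2|S|-(|S|+1)=|S|-1$. They determine $t_i=(u_i+r_i/u_i)/2$ for $i\in S$. Counting the other $n-|S|$ coordinates, $t$ lies in a set of dimension at most $n-1$. There are finitely many $S$.

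For part 2, consider the $n$ sets $\{a_i,b_i\}$ and a second copy of $\{a_j,b_j\}$. By (A), they satisfy Rado's condition. So there is a basis of $\mathbb R^{n+1}$ consisting of $a_j$, $b_j$, and one of $a_i,b_i$ for each $i\ne j$. Since $\partial_iQ=a_i+2t_ib_i$, the determinant of this basis is, up to a nonzero factor, a coefficient of $\delta_j$. ∎

**Lemma 4.** *Assume (A) and (B). Let $\tilde Q(s)=c+\sum_{j=1}^n(\tilde a_js_j+\tilde b_js_j^2)$, with arbitrary coefficients in $\mathbb R^{n+1}$. Suppose that*

$$T_{\tilde Q}=\{t:Q(t)\in\tilde Q(\mathbb R^n)\}$$

*has nonempty interior. Then $Q=\tilde Q\circ L$ for a map of the form $(Lt)_{\sigma(i)}=\alpha_it_i+\beta_i$, with $\sigma$ a permutation and all $\alpha_i\ne0$.*

*Proof.* By (S4), there are a nonempty open set $O$ and a $C^1$ map $\phi:O\to\mathbb R^n$ with $Q=\tilde Q\circ\phi$ on $O$. By Lemma 3, we may shrink $O$ so that no $\delta_j$ vanishes on it. Then $DQ$ has rank $n$ on $O$. Moreover, for $t\in O$, a nonzero vector $\xi$ orthogonal to all $\partial_iQ(t)$ satisfies $\xi\cdot b_j\ne0$ for every $j$. We call such a $\xi$ a *normal* at $t$. The chain rule shows that $D\phi$ is invertible, and that $D\tilde Q$ has rank $n$ on $\phi(O)$.

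**Step 1: critical values.** Fix $t^0\in O$ and a normal $\xi^0$ at $t^0$. For $\xi$ near $\xi^0$, the function $\xi\cdot Q$ has the unique critical point $t(\xi)$ given by

$$t_i(\xi)=-\frac{\xi\cdot a_i}{2\,\xi\cdot b_i}.$$

It lies in $O$, because $t(\xi^0)=t^0$. Since $D\phi$ is invertible, $s=\phi(t(\xi))$ is a critical point of $\xi\cdot\tilde Q$:

$$
\xi\cdot\tilde a_j+2s_j\,\xi\cdot\tilde b_j=0\qquad(1\le j\le n). \tag{5}
$$

This holds for an open set of $\xi$. So $\tilde b_j=0$ would force $\tilde a_j=0$, contradicting the rank of $D\tilde Q$. Hence every $\tilde b_j$ is nonzero. Equating the two critical values gives

$$
\sum_{i=1}^n\frac{(\xi\cdot a_i)^2}{\xi\cdot b_i}
=\sum_{j=1}^n\frac{(\xi\cdot\tilde a_j)^2}{\xi\cdot\tilde b_j}-4\,\xi\cdot c \tag{6}
$$

on a nonempty open set. Therefore (6) is an identity of rational functions.

**Step 2: poles.** Multiply (6) by $\xi\cdot b_i$, and let $\xi$ tend to a generic point of the hyperplane $b_i^\perp$. By (B), the left side tends to $(\xi\cdot a_i)^2$. This is nonzero, because $a_i$ and $b_i$ are independent by (A). So some $\tilde b_j$ is parallel to $b_i$.

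The $n$ directions of the $b_i$ are distinct, and there are only $n$ vectors $\tilde b_j$. Hence exactly one index $j=\sigma(i)$ has this property, and $\sigma$ is a permutation. Write $\tilde b_{\sigma(i)}=\gamma_ib_i$ with $\gamma_i\ne0$. The same limit gives

$$(\xi\cdot\tilde a_{\sigma(i)})^2=\gamma_i(\xi\cdot a_i)^2\qquad\text{on }b_i^\perp.$$

Thus $\gamma_i>0$. Factoring the difference of squares, we find scalars $\kappa_i\ne0$ and $\rho_i$ with

$$
\tilde b_{\sigma(i)}=\kappa_i^2b_i,\qquad \tilde a_{\sigma(i)}=\kappa_ia_i+\rho_ib_i. \tag{7}
$$

**Step 3: the change of features.** Let $t\in O$ be arbitrary, let $\xi$ be a normal at $t$, and put $s=\phi(t)$. Then $\xi\cdot a_i=-2t_i\,\xi\cdot b_i$, and (5) holds. Substituting (7) into (5) and dividing by $\xi\cdot b_i$ gives

$$s_{\sigma(i)}=\frac{t_i}{\kappa_i}-\frac{\rho_i}{2\kappa_i^2}.$$

So $\phi$ agrees on $O$ with a map $L$ of the stated form. The polynomial identity $Q=\tilde Q\circ L$ extends from $O$ to $\mathbb R^n$. ∎

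### B.2 Proof of Theorem 1 and of Theorem 2, part 1

We treat both statements together. The features enter only through Lemma 2, applied to families of size at most $2n^2+n+1$. These families do not depend on the competing model.

**Sufficiency.** Assume (A) and (B).

**Step 1: reduction to $n+1$ coordinates.** Choose finitely many points of $\mathcal Y$ such that evaluation at them is injective on the span of the coefficient functions. Follow this evaluation by a generic linear map to $\mathbb R^{n+1}$, and call the composition $\pi$. A generic linear map sends a given $r$-dimensional subspace onto one of dimension $\min(r,n+1)$. Only finitely many subspaces occur in (A) and (B), so the vectors $\pi a_i,\pi b_i$ satisfy both conditions. Define $Q$ from these vectors.

For any competitor with the same distributions, take logarithms in (1) and apply $\pi$. This gives

$$
Q(f(x))=\tilde Q(\tilde f(x))\quad\text{almost everywhere}, \tag{8}
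$$

where $\tilde Q$ has the form in Lemma 4, with $c=\pi(\log\tilde Z-\log Z)$.

**Step 2: the family of competitors.** The set $T_{\tilde Q}$ depends only on the image of $\tilde Q$. An invertible affine substitution in each $s_j$ leaves this image unchanged. After such substitutions, each $j$ satisfies either $\tilde b_j=0$, or $\|\tilde b_j\|=1$ and $\tilde a_j\perp\tilde b_j$. These pairs $(\tilde a_j,\tilde b_j)$ form a set of dimension $2n$.

Counting $c$ as well, and using (S1), the sets $T_{\tilde Q}$ with empty interior form a thin family of size

$$2n\cdot n+(n+1)=2n^2+n+1.$$

Apply Lemma 2 to this family and to the set $\Sigma$ of Lemma 3.

**Step 3: conclusion.** By (8), $f(x)\in T_{\tilde Q}$ almost everywhere. Property (b) of Lemma 2 shows that $T_{\tilde Q}$ has nonempty interior. Lemma 4 then gives $Q=\tilde Q\circ L$, and (8) becomes

$$Q(f(x))=Q(L^{-1}\tilde f(x)).$$

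By property (a), $f(x)\notin\Sigma$ almost everywhere. Hence $\tilde f=Lf$ almost everywhere, which is (2).

**Necessity.** The zero sets of nonzero polynomials of degree at most two form a thin family of size $\binom{n+2}{2}\le2n^2+n+1$. By Lemma 2, no such polynomial vanishes at $f(x)$ almost everywhere. It therefore suffices to rewrite the energy using a feature $q(f)$, where $q$ has degree at most two and is not an affine function of one variable.

Suppose (B) fails. Then $b_i=\kappa_ib$ and $b_j=\kappa_jb$ for some $i\ne j$, a function $b$, and scalars $\kappa_i,\kappa_j$. The form $\kappa_it_i^2+\kappa_jt_j^2$ is preserved by an invertible linear map that is not a scaled permutation. If $\kappa_i\kappa_j\ne0$, take a small rotation or hyperbolic rotation in rescaled coordinates. If, say, $\kappa_i=0$, take $(t_i,t_j)\mapsto(t_i+t_j,t_j)$. Apply this map to $(f_i,f_j)$ and its inverse transpose to $(a_i,a_j)$. The energy is unchanged, and (2) fails.

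Suppose (B) holds and (A) fails for $S$. Let $e_1,\dots,e_r$, with $r\le|S|$, be a basis of the span of $\{a_i,b_i:i\in S\}$. Write

$$\sum_{i\in S}(a_it_i+b_it_i^2)=\sum_{l=1}^re_l\,q_l(t).$$

By (B), the $b_i$ are nonzero, so some $q_l$ has degree two. Replace the features indexed by $S$ with the $q_l(f)$, giving them linear coefficients $e_l$ and zero quadratic coefficients, and pad with zeros. Again the energy is unchanged, and (2) fails. ∎

### B.3 Proof of Theorem 2, parts 2 and 3

**Part 2.** We combine Lemma 2 with the squaring argument of Khemakhem et al. (2020b). Let $\mathcal V$ be the span of the polynomials $1,t_1,t_1^2,\dots,t_n,t_n^2$. Apply Lemma 2 to two thin families:

- the zero sets of nonzero elements of $\mathcal V$, a family of size $2n+1$;
- the zero sets of nonzero polynomials $q^2-q'$, where $q,q'\in\mathcal V$, $q(0)=0$, and $q$ has unit coefficient norm, a family of size $(2n-1)+(2n+1)=4n$.

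By the first application, $V=\{q(f):q\in\mathcal V\}$ has dimension $2n+1$ modulo null sets. Let $\tilde V$ be the corresponding space of a competitor. Choose $2n$ values of $y$ at which the coefficient functions have an invertible evaluation matrix. Solving the equalities of log-densities at these values for the $f_i$ and $f_i^2$ gives $V\subset\tilde V$. Since $\dim\tilde V\le2n+1$, the two spaces are equal, and $1,\tilde f_1,\dots,\tilde f_n$ are linearly independent.

After a shift and a rescaling, $\tilde f_j$ therefore equals $q(f)$ with $q$ normalized as above. Its square lies in $\tilde V=V$, so $q(f)^2=q'(f)$ almost everywhere for some $q'\in\mathcal V$. By the second application, $q^2=q'$ as polynomials. Hence $q$ is linear. Since $q'$ has no mixed terms, $q$ involves only one variable. Linear independence shows that different indices $j$ use different variables. This proves (2).

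**Part 3.** Put $m=|\mathcal Y|$. The map $W\mapsto(f(x))_{x\in\mathcal X}$ is a linear isomorphism, so we may use the values of $f$ as parameters. Consider the polynomial map

$$
\Phi:\mathbb R^{nN+(2n+1)m}\to\mathbb R^{mN},\qquad
(f,a,b,c)\mapsto\big(\mathcal E(x|y)+c(y)\big)_{x,y}.
$$

All points of a fibre define the same distributions. The dimension of the domain exceeds that of the target by $(2n+1)m-N(m-n)$. This equals $2n+1$ in the first case and $3n$ in the second.

The differential of $\Phi$ does not depend on $c$, and it has maximal rank for almost every $(f,a,b)$. By the constant rank theorem, the fibre through $(f,a,b,0)$ then has dimension at least $2n+1$.

Since $N\ge2n+1$, the functions $1,f_1,f_1^2,\dots,f_n,f_n^2$ are linearly independent for almost every $f$. A point of the fibre that satisfies (2) is then determined by $(\sigma,\alpha,\beta)$. These points form a semialgebraic set of dimension at most $2n$, so the fibre contains a point that violates (2). ∎

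### B.4 Proof of Theorem 3

Fix $\delta>0$. As in Khemakhem et al. (2020b), the Stone–Weierstrass theorem gives continuous functions $a_i,f_i$ with

$$\Big\|\log p^*+\sum_{i=1}^na_if_i\Big\|_\infty<\delta.$$

We may assume $n\ge2$. Put $b_i=0$.

The span of the LeakyReLU units is dense in $C(\mathcal X)$ (Leshno et al., 1993). We may therefore assume that $f=Wh$, where $h$ consists of $1$ and finitely many units. Discard dependent units, and add independent ones with zero weights until $N\ge4n+1$. On this $\mathcal X$, linear independence of continuous functions is the same as independence modulo null sets.

The space $C(\mathcal Y)$ is infinite-dimensional, so an arbitrarily small perturbation makes the $2n$ coefficient functions linearly independent. By part 2 of Theorem 2, an arbitrarily small perturbation of $W$ then makes the model strongly identifiable.

Choose both perturbations so that $\|\log p^*+\mathcal E\|_\infty<\delta$ still holds. Then $|\log Z(y)|\le\delta$, so $e^{-2\delta}\le p/p^*\le e^{2\delta}$. Since $p^*$ is bounded, a small enough $\delta$ gives the result. ∎

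## C Overcomplete independently modulated components

### C.1 Construction of the polynomial $P_n$

Let $R$ be the ring of real polynomials in $u_1,u_2$, modulo terms of degree greater than $k$. Let $\mathfrak m\subset R$ be the ideal of elements with zero constant term. Then $\dim\mathfrak m=\ell$, and every element outside $\mathfrak m$ is a unit. We regard $Jf(x)\in\mathfrak m^n$ as the Taylor polynomial of

$$(u_1,u_2)\mapsto f\big(x+(u_1,u_2,0,\dots,0)\big)-f(x).$$

A smooth germ $g$ at $0\in\mathbb R^n$ acts on $z\in\mathfrak m^n$ by substitution into its Taylor polynomial of degree $k$. The map $z\mapsto g(z)$ is polynomial. Its differential is $\zeta\mapsto Dg(z)\zeta$ for $\zeta\in\mathfrak m^n$, computed in $R$.

Call a map on $\mathbb R^n$ *additive* if it is a sum of functions of one coordinate each. Let $\Lambda$ be the set of pairs $\lambda$ of additive polynomial maps

$$(F,G),\ (\tilde F,\tilde G):\mathbb R^n\to\mathbb R^n\times\mathbb R$$

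of degree at most $k+1$ that vanish at $0$, with $DF(0)$ invertible. The choice of $k$ gives

$$
\dim\Lambda=2n(n+1)(k+1)<2n(n+1)(k+3)=\ell. \tag{9}
$$

To each $\lambda\in\Lambda$ we attach exceptional subsets of $\mathfrak m^n$ of two types.

**Type 1.** Let $K_\lambda$ be the set of $\tilde z\in\mathfrak m^n$ such that $D\tilde F(\tilde z)e=0$ for some $e\in R^n\setminus\mathfrak m^n$. The exceptional set is $\{z:F(z)\in\tilde F(K_\lambda)\}$.

**Type 2.** If $D\tilde F(0)$ is invertible, form the germ $\Delta=G-\tilde G\circ\tilde F^{-1}\circ F$. For each $g\in\{\Delta,\partial_1\Delta,\dots,\partial_n\Delta\}$ with $g(0)=0$ and $\nabla g(0)\ne0$, the set $\{z:g(z)=0\}$ is exceptional.

**Lemma 5.** *There is a nonzero polynomial $P_n$ on $\mathfrak m^n$ that vanishes on all exceptional sets, for all $\lambda\in\Lambda$.*

*Proof.* We first show that each exceptional set has dimension at most $(n-1)\ell$.

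For type 1, let $\tilde z\in K_\lambda$. The kernel of the differential of $\tilde F:\mathfrak m^n\to\mathfrak m^n$ at $\tilde z$ contains $\mathfrak m e$. This space has dimension $\ell$, because a coordinate of $e$ is a unit. By (S5), $\dim\tilde F(K_\lambda)\le(n-1)\ell$. The germ $F$ is invertible, so it acts injectively on $\mathfrak m^n$. The bound follows from (S3).

For type 2, some $\partial_ig(z)$ is a unit, because $\nabla g(0)\ne0$. So $g:\mathfrak m^n\to\mathfrak m$ is a submersion, and its zero set has dimension $(n-1)\ell$.

The Taylor coefficients of $\Delta$ are rational functions of $\lambda$. By (S1), the exceptional sets therefore form $n+2$ semialgebraic families, each indexed by a subset of $\Lambda$. By (S3) and (9), their union has dimension at most

$$\dim\Lambda+(n-1)\ell<n\ell.$$

Now apply (S2). ∎

### C.2 Proof of Theorem 4

Put $\Gamma_y(t)=\sum_iH_i(t_i,y)$, and define $\tilde\Gamma_y$ in the same way. Compare the ratios $p(x|y)/p(x|y_0)$ in the two models. The base densities cancel. After adding a constant to each $\tilde\Gamma_y$, continuity gives

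$$
\Gamma_y\circ f=\tilde\Gamma_y\circ\tilde f\quad\text{on }\mathcal X,\qquad\text{for every }y. \tag{10}
$$

Let $\tilde v_j(x)=\partial_t\tilde H_j(\tilde f_j(x),\cdot)$. We first show that every nonempty open set $O\subset\mathcal X$ contains a point $x$ at which, for some permutation $\sigma$,

$$
\tilde v_{\sigma(i)}(x)\otimes\nabla\tilde f_{\sigma(i)}(x)=v_i(x)\otimes\nabla f_i(x)\qquad(1\le i\le n). \tag{11}
$$

Linear independence of finitely many functions is witnessed by finitely many values of $y$. So the condition in (iii) is open in $x$, as is the condition $P_n(Jf(x))\ne0$. Shrink $O$ so that both hold throughout.

By (ii), after shrinking again there are $y_1,\dots,y_n$ such that $F=(\Gamma_{y_1},\dots,\Gamma_{y_n})$ has invertible Jacobian on $f(O)$. Put $\tilde F=(\tilde\Gamma_{y_1},\dots,\tilde\Gamma_{y_n})$.

For $x\in O$ and $y\in\mathcal Y$, take the Taylor polynomials of degree $k+1$ of $(F,\Gamma_y)$ at $f(x)$ and of $(\tilde F,\tilde\Gamma_y)$ at $\tilde f(x)$. Centre them at the origin and drop their constant terms. This defines a parameter $\lambda(x,y)\in\Lambda$. By Lemma 5, $Jf(x)$ lies in none of its exceptional sets.

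**Step 1: the competitor is nondegenerate.** Suppose that $D\tilde F(\tilde f(x))$ is singular for every $x\in O$. Its rank is constant on some nonempty open subset. On a smaller open set, there is then a smooth, nowhere zero vector field $e$ with

$$D\tilde F(\tilde f(x))\,e(x)=0.$$

Expand this identity and $F\circ f=\tilde F\circ\tilde f$ to order $k$ in the first two coordinates, at a point $x$ of that set. The expansions say that $Jf(x)$ lies in the type 1 set of $\lambda(x,y)$, for any $y$. This is a contradiction.

So $D\tilde F(\tilde f(x))$ is invertible at some $x\in O$. Define the local diffeomorphism $\phi=\tilde F^{-1}\circ F$ from a neighbourhood of $f(x)$ to one of $\tilde f(x)$. After shrinking $O$ around this point, (10) gives $\tilde f=\phi\circ f$ on $O$.

**Step 2: the two energies agree to second order in all feature directions.** Fix $y$, and put $\Delta=\Gamma_y-\tilde\Gamma_y\circ\phi$. By (10), $\Delta\circ f=0$ on $O$. For $x\in O$, the Taylor polynomial of degree $k+1$ of $\Delta$ at $f(x)$ is that of the germ attached to $\lambda(x,y)$ in Section C.1.

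If $\nabla\Delta(f(x))\ne0$ at some $x\in O$, then expanding $\Delta\circ f=0$ at $x$ would put $Jf(x)$ in a type 2 set. Hence $(\partial_i\Delta)\circ f=0$ on $O$ for every $i$.

The same argument now applies to $g=\partial_i\Delta$, and it shows that $\nabla\partial_i\Delta$ vanishes on $f(O)$. Thus, for every $y$, the functions $\Gamma_y$ and $\tilde\Gamma_y\circ\phi$ have the same gradient and Hessian at every point of $f(O)$.

**Step 3: diagonalization.** Fix $x\in O$. Let $\psi=\phi^{-1}$ and $K=D\psi(\tilde f(x))$. By Step 2, $\Gamma_y\circ\psi$ and $\tilde\Gamma_y$ agree to second order at $\tilde f(x)$. Since $\Gamma_y$ and $\tilde\Gamma_y$ are additive,

$$
\tilde v_j=\sum_iK_{ij}v_i,\qquad
0=\sum_iK_{ij}K_{il}\,w_i+\sum_i(\partial_j\partial_l\psi_i)\,v_i\quad(j\ne l). \tag{12}
$$

Let $\bar w_i$ be the class of $w_i$ modulo the span of $v_1,\dots,v_n$. By (iii), these classes are pairwise linearly independent. So generic linear functionals $\xi,\eta$ on their span satisfy $\xi(\bar w_i)\ne0$ and give distinct ratios $\eta(\bar w_i)/\xi(\bar w_i)$.

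Put $A=\operatorname{diag}(\xi(\bar w_i))$ and $B=\operatorname{diag}(\eta(\bar w_i))$. By (12), both $K^\top AK$ and $K^\top BK$ are diagonal, and the first is invertible. Hence $K^{-1}A^{-1}BK$ is diagonal. The diagonal matrix $A^{-1}B$ has distinct entries, so its eigenvectors are multiples of coordinate vectors. Therefore $K$ is a scaled permutation matrix.

Let its nonzero entries be $K_{i\sigma(i)}$. Then (12) gives $\tilde v_{\sigma(i)}=K_{i\sigma(i)}v_i$. Differentiating $f=\psi\circ\tilde f$ gives $\nabla f_i=K_{i\sigma(i)}\nabla\tilde f_{\sigma(i)}$. Together these prove (11).

**Step 4: one permutation works everywhere.** Let $\mathcal X_\sigma$ be the set where (11) holds with the permutation $\sigma$. Each of these finitely many sets is closed in $\mathcal X$. Their union is dense, so they cover $\mathcal X$.

At every point, the $n$ tensors $v_i\otimes\nabla f_i$ are distinct. Indeed, by (ii), two of them can be equal only if both gradients vanish, which (i) excludes. Hence the sets $\mathcal X_\sigma$ are disjoint. Since $\mathcal X$ is connected, one of them equals $\mathcal X$.

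For that permutation, (11) says that $\tilde H_{\sigma(i)}(\tilde f_{\sigma(i)}(x),y)$ and $H_i(f_i(x),y)$ have the same gradient in $x$, for all $i$ and $y$. Their difference is therefore constant in $x$, which is (4). ∎

### C.3 Proof of Proposition 1

Fix $x^0\in\mathcal X$. A unit with pre-activation $s$ at $x^0$, and with first two input weights $\omega_1,\omega_2$, has centred Taylor polynomial

$$\sum_{j=1}^k\frac{\tanh^{(j)}(s)}{j!}(\omega_1u_1+\omega_2u_2)^j.$$

Since $\tanh$ is analytic and not a polynomial, there is an $s$ at which all these derivatives are nonzero. Rescaling $(\omega_1,\omega_2)$ separates the degrees, and the $j$-th powers of linear forms span the forms of degree $j$. So these Taylor polynomials span $\mathfrak m$, and some $\ell$ of them form a basis.

It follows that $Jf(x^0)$ takes every value in $\mathfrak m^n$ as the weights vary. Hence $P_n(Jf(x^0))$ is a nonzero analytic function of $(W,U,\beta)$, and it is nonzero for almost all weights. For such weights, $x\mapsto P_n(Jf(x))$ is a nonzero analytic function, so it is nonzero on a dense set.

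Finally, almost every $U$ has rank $d$. For such a $U$ and any $\beta$, the hidden map $h(x)=\tanh(Ux+\beta)$ has Jacobian of rank $d$ everywhere. Let $W_i$ denote the $i$-th row of $W$. For $i\ne j$, the equations

$$W_i\,Dh(x)=W_j\,Dh(x)=0$$

are $2d$ independent linear conditions on $W$. They define a submanifold of the space of pairs $(x,W)$, of dimension $d+nN-2d<nN$. Its projection to the space of $W$ is null. Thus, for almost all weights, no two features have a common critical point. ∎
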